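# A Determinant Criterion for Saddle Point Iterations with Symmetric Splittings and Variable Multiplier Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang proved that a convergent splitting $H=L-R$ of the positive definite (1,1)-block of a saddle point system gives a convergent iteration when each sweep is followed by a small constant multiplier step. We determine what can be achieved when this scalar step may vary. Let $L$ be symmetric, and suppose that $-1$ is not an eigenvalue of $L^{-1}R$. If the problem, with $n$ variables and $m$ constraints, does not decouple, then the best possible convergence factor is exactly $|\det(L^{-1}R)|^{1/(n+m)}$. Otherwise it is the largest such number among the decoupled parts. In particular, the splitting itself may diverge.

If backward sweeps are also allowed, the analysis covers quadratic programs that are strictly convex only on the feasible set, provided that the block subproblems are strongly convex. For these programs, block SOR can be made convergent for every $\omega\in(0,2)\setminus\{1\}$, and the multi-block alternating direction method can be made to terminate finitely for almost all data. The steps depend on the data and may have to be negative.

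**Keywords.** Saddle point problem, splitting, inexact Uzawa method, alternating direction method, step size schedule, lower spectral radius.

## 1 Introduction

We study the quadratic program

$$\min\ \tfrac12x^TAx-b^Tx\quad\text{s.t.}\quad Bx=c,\tag{1}$$

where $B\in\mathbb R^{m\times n}$ has rank $m\ge1$, and the symmetric matrix $A$ is positive definite on the null space of $B$. Fix $\alpha>0$ and put $H=\alpha A+B^TB$. The solution and its scaled multiplier satisfy

$$K\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}\alpha b+B^Tc\\-c\end{pmatrix},\qquad K:=\begin{pmatrix}H&-B^T\\-B&0\end{pmatrix}.\tag{2}$$

See [2] for a survey of such systems. A splitting $H=L-R$ with $L$ nonsingular gives the iteration

$$x^{k+1}=L^{-1}\big(Rx^k+B^T(y^k+c)+\alpha b\big),\tag{3a}$$

$$y^{k+1}=y^k-\tau_k(Bx^{k+1}-c).\tag{3b}$$

**Proposition 1** (Zhang [1]). *If $H\succ0$ and $\rho(L^{-1}R)<1$, then (3) converges linearly for every sufficiently small constant step $\tau_k=\tau>0$.*

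Zhang also suggests that well-timed multiplier updates can produce convergence where (3a) alone does not. His theorem does not exhibit this effect. It formally allows $L^{-1}R$ the eigenvalue 1, but that eigenvalue cannot occur when $H$ is nonsingular.

This leaves two questions. Which splittings can the multiplier steps make convergent, and how fast can they make them? We answer both for symmetric splittings of $H\succ0$ for which $-1$ is not an eigenvalue of $L^{-1}R$. The answer depends on determinants rather than on the spectral radius. Under the assumptions of Section 3, it extends to indefinite $H$ and to nonsymmetric splittings that may be swept in either direction.

### 1.1 Notation

We write $d=n+m$. For a matrix $g$, the spectral radius is $\rho(g)$, the singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|g\|=\sigma_1$. The $r$-th exterior power $\Lambda^rg$ has norm $\sigma_1\cdots\sigma_r$.

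For $z,w\in\mathbb R^d$ we put $[z,w]=z^TKw$. Complements $V^\perp$ of subspaces of $\mathbb R^d$ and adjoints $g^\dagger=K^{-1}g^TK$ refer to this form. The matrix $K$ is nonsingular with exactly $m$ negative eigenvalues, because it is congruent to the matrix in which $H$ is replaced by $H+\gamma B^TB\succ0$, for large $\gamma$.

## 2 A Class of Nonstationary Iterative Methods

### 2.1 Sweeps and schedules

We call (3a) a *forward sweep*. A *backward sweep* uses $(L^T,R^T)$ instead. For a Gauss–Seidel splitting this reverses the order of the blocks, and for symmetric $L$ the two sweeps coincide. They act on the error by

$$F=I-\operatorname{diag}(L^{-1},0)K,\qquad F^\dagger=I-\operatorname{diag}(L^{-T},0)K .$$

With $E=\begin{pmatrix}0\\I\end{pmatrix}\in\mathbb R^{d\times m}$, the multiplier step (3b) acts by

$$U(\tau)=I+\tau N,\qquad N=EE^TK .$$

Thus $N(x,y)=(0,-Bx)$, and

$$N^2=0,\qquad N^\dagger=N,\qquad [Nz,z]=\|Bx\|^2\quad\text{for }z=(x,y).\tag{4}$$

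A *schedule* prescribes a real step $\tau_k$ and a sweep direction for every $k$, independently of the initial point. For symmetric $L$ it is just a sequence of steps. Let $\Phi_k$ be the error propagation matrix of the first $k$ iterations. The schedule is *convergent* if $\Phi_k\to0$.

Put $\Delta=L+L^T-H$. If $\Delta$ is nonsingular, a forward sweep followed by a backward sweep is one sweep of a symmetric splitting $H=L_s-R_s$:

$$S:=F^\dagger F=I-\operatorname{diag}(L_s^{-1},0)K,\qquad L_s=L\Delta^{-1}L^T,\qquad R_s=R^T\Delta^{-1}R .\tag{5}$$

### 2.2 Decoupled parts

Call $(L,H,B)$ *decomposable* if one congruence makes $L$, $H$ and $B^TB$ block diagonal with the same nontrivial pattern. The corresponding column blocks of $B$ then have mutually orthogonal ranges. After an orthogonal change of the multipliers, (3) splits into independent iterations that share the schedule.

Repeating this reduction gives indecomposable *parts* $(L_j,H_j,B_j)$. Here $B_j$ is $m_j\times n_j$ and has rank $m_j\ge0$. Fix such a decomposition and define

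$$\delta_j=\big|\det(L_j^{-1}R_j)\big|^{1/(n_j+m_j)},\qquad \delta=\max_j\delta_j .\tag{6}$$

**Proposition 2.** *If $L^{-1}R$ has $n$ distinct eigenvalues, then for almost every $B$ the triple $(L,H,B)$ is indecomposable, so that $\delta=|\det(L^{-1}R)|^{1/(n+m)}$.*

*Proof.* A decomposition gives nonzero invariant subspaces $X_1,X_2$ of $L^{-1}R$ with $BX_1$ orthogonal to $BX_2$. There are finitely many such pairs of subspaces, and each imposes a nontrivial polynomial equation on $B$. $\square$

### 2.3 Classic methods and two examples

For $R=0$, (3) is the method of multipliers. It terminates finitely when the steps run through the reciprocals of the eigenvalues of $BH^{-1}B^T$. For symmetric $L$, (3) is the inexact Uzawa method, whose standard analyses assume a convergent splitting [3, 4]. The variable-parameter methods of [5, 6] also rescale the primal correction, which we keep fixed.

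A block Gauss–Seidel splitting gives the alternating direction method (ADM). With three blocks and a unit step it can diverge [7]. Its symmetrization (5) underlies the convergent variants in [8].

**Example 1** (a divergent splitting). Let $H=\operatorname{diag}(4,1)$, $L=I$ and $B=(1\ \ 1)$, so that $\rho(L^{-1}R)=3$. The errors satisfy

$$x_1^+=-3x_1+y,\qquad x_2^+=y,\qquad y^+=y-\tau(x_1^++y).$$

Suppose that $t=y/x_1\le1$ and $\tau\ge0$. Then $|x_1^+|\ge2|x_1|$. Moreover $s=t/(t-3)$ lies in $[-\frac12,1)$, so $t^+=s-\tau(1+s)\le1$. Hence no nonnegative schedule is convergent.

A constant negative step also fails, since the map of $(x_1,y)$ has determinant $3(\tau-1)$. Yet the four steps $1,\,-\frac{11}5,\,1,\,0$ give the exact solution from every initial point.

**Example 2** (the need for backward sweeps). Let $J$ be the rotation of $\mathbb R^2$ by a right angle, and let

$$H=\begin{pmatrix}I&2J\\2J^T&I\end{pmatrix},\qquad B=(I\ \ I).$$

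Then $H$ is positive definite on the null space of $B$. One forward ADM iteration acts on $(x_2,y)$ with determinant $\det(4I-2\tau J)=16+4\tau^2$. So no schedule of forward sweeps is convergent, although $\det R=0$. We will see that with both directions the method can terminate finitely.

## 3 The Optimal Convergence Factor

We make three assumptions.

**A1.** $B$ has full row rank, and $H$ is symmetric and positive definite on the null space of $B$.

**A2.** Either (a) $H\succ0$ and $\Delta$ is nonsingular, or (b) $\Delta\succ0$.

**A3.** Either $L$ is symmetric, or $R$ is nonsingular and $m_j\ge1$ for every part.

Assumption A1 is the standing hypothesis on (1). For symmetric $L$ we have $\Delta=L+R$, so A2(a) excludes only the eigenvalue $-1$ of $L^{-1}R$. Case A2(b) allows an indefinite $H$. Neither case bounds $\rho(L^{-1}R)$.

**Theorem 1.** *Under A1–A3, the following statements hold.*

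1. *Every schedule satisfies $\|\Phi_k\|\ge\delta^k$ for all $k\ge1$.*
2. *There are a schedule with bounded steps and a constant $C$ such that, for all sufficiently large $k$,*
$$\|\Phi_k\|\le\delta^k\exp(Ck^\theta),\qquad\theta=\log_2(2-d^{-3})<1.\tag{7}$$

*Consequently, a convergent schedule exists if and only if $\delta<1$. For every $q>\delta$, some periodic schedule has $\|\Phi_k\|=O(q^k)$. If $\delta=0$, some schedule terminates finitely from every initial point.*

Under a nonresonance condition, a periodic schedule attains the lower bound exactly.

**Theorem 2.** *Let $H\succ0$ and let $L$ be symmetric. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $L^{-1}R$, and put $\mu_0=1$. Suppose that they are nonzero and that the ratios $|\mu_i/\mu_j|$, $i\ne j$, are pairwise distinct. Then for almost every $B$ there are a schedule and an integer $T\ge1$ with*

$$\Phi_T=|\det(L^{-1}R)|^{T/(n+m)}\,I .$$

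For the symmetric members of Zhang's class, the constraints cost at most a factor of two in the asymptotic number of sweeps, however ill-conditioned $B$ is.

**Corollary 1.** *If $H\succ0$, $L$ is symmetric and $\rho(L^{-1}R)<1$, then the optimal factor satisfies $\delta\le\rho(L^{-1}R)^{1/2}$ for every $B$ of full row rank. Equality holds when $L$ is a multiple of $H$.*

Now partition the variables into any number of blocks, and let $D$ be the block diagonal of $H$. The SOR splitting takes $L$ to be $D/\omega$ plus the strictly lower block triangle of $H$. The value $\omega=1$ gives ADM. The next result does not assume $H\succ0$.

**Corollary 2.** *Assume A1 and $D\succ0$, and allow both sweep directions.*

1. *For real $\omega\notin\{0,1\}$, SOR has a convergent schedule if and only if $0<\omega<2$.*
2. *For almost every such pair $(H,B)$, ADM has a schedule that terminates finitely from every initial point.*

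The proofs are given in the next section.

## 4 Technical Results and Proofs

A *word* is a finite product of the letters $F$, $F^\dagger$ and $U(\tau)$, $\tau\in\mathbb R$. We regard it as a string, so it can be evaluated in every part. Its adjoint is again a word. Since $U(s)U(t)=U(s+t)$, every word whose first operation is a sweep is a finite schedule. We write $|g|$ for the number of sweeps in $g$.

The plan is to replace a word $g$ by $g^\dagger h^\dagger U(\tau)hg$, with $h$ and $\tau$ chosen so that the dominant singular directions of the two halves cancel. Lemma 2 shows that the equation for $\tau$ has only real roots. Lemmas 3–5 show that it has a root for a suitable $h$.

In Lemmas 1–6 we work within one part and drop its index. Thus $(L,H,B)$ is indecomposable, $m\ge1$, and A1–A3 hold.

**Lemma 1.**

(a) *Let $Z$ be nonsingular. A subspace $V$ invariant under $N$ and $\operatorname{diag}(Z,0)K$ has the form $X\times BX$, where $X\times\{0\}=\operatorname{diag}(Z,0)KV$.*

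(b) *The only subspaces invariant under $N$, $F$ and $F^\dagger$ are $\{0\}$ and $\mathbb R^d$.*

*Proof.* (a) The sum $\operatorname{diag}(Z,I)K$ of the two maps is nonsingular, so it maps $V$ onto $V$. Hence $V=\operatorname{diag}(Z,0)KV+NV$, which is the assertion.

(b) If $V$ is invariant, then so are $V^\perp$ and $V\cap V^\perp$, and (a) applies with $Z=L^{-1}$. The form vanishes on $V\cap V^\perp=X\times BX$. By (4) we get $BX=\{0\}$, and then $X=\{0\}$ by A1. Thus

$$V=X_1\times BX_1,\qquad V^\perp=X_2\times BX_2,\qquad \mathbb R^n=X_1\oplus X_2.$$

Let $z_i=(x_i,0)$ with $x_i\in X_i$. Then $x_1^THx_2=[z_1,z_2]=0$ and $x_1^TB^TBx_2=[z_1,Nz_2]=0$. By (a), $z_2=\operatorname{diag}(L^{-1},0)Kw$ for some $w\in V^\perp$, so $x_1^TLx_2=[z_1,w]=0$. Likewise $x_2^TLx_1=0$. Indecomposability forces $X_1$ or $X_2$ to be zero. $\square$

For $Q\in\mathbb R^{d\times r}$, put $W=E^TKQ$ and

$$p_Q(\tau)=\det\big(Q^TKU(\tau)Q\big)=\det\big(Q^TKQ+\tau W^TW\big).$$

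**Lemma 2.**

(a) *If $p_Q$ is not constant, then all its roots are real. Moreover, some bounded interval contains a root of $p_{Q'}$ for every $Q'$ near $Q$.*

(b) *If $p_Q$ is a nonzero constant, then $W(Q^TKQ)^{-1}W^T=0$.*

*Proof.* Choose a real $t$ for which $\Gamma=Q^TKU(t)Q$ is nonsingular. Then

$$p_Q(\tau)=\det\Gamma\,\det\big(I+(\tau-t)\Sigma\big),\qquad\Sigma=W\Gamma^{-1}W^T .$$

The matrix $\Sigma$ is symmetric. Hence $p_Q$ is constant exactly when $\Sigma=0$. Otherwise its roots are real, and one of them lies at distance $1/\|\Sigma\|$ from $t$. This distance is continuous in $Q$. For (b), take $t=0$. $\square$

**Lemma 3.** *We have $\ker S=\ker F=\ker R\times\{0\}$, and $S$ is injective on its range. There is $\tau_0\ne0$ such that*

$$G=U(\tau_0/2)\,S\,U(\tau_0/2)$$

*is diagonalizable with nonnegative eigenvalues, the form $[\cdot,\cdot]$ is definite on each of its eigenspaces, and*

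$$E^TK(I-G)^{-1}E=-I/\tau_0 .\tag{8}$$

*Proof.* The matrix $S$ is block upper triangular. Its diagonal blocks are $I$ and

$$L_s^{-1}R_s=(L^{-T}R^T)(L^{-1}R).$$

In case A2(a), the two factors are adjoint in the $H$-inner product. In case A2(b), $L_s\succ0$ and $R_s\succeq0$ by (5). In both cases $L_s^{-1}R_s$ is diagonalizable, with nonnegative eigenvalues and kernel $\ker R$. This proves the assertions about $S$.

Write $U=U(\tau_0/2)$. By (5),

$$I-G=U\operatorname{diag}(L_s^{-1},-\tau_0I)\,KU .\tag{9}$$

Since $UE=E$ and $E^TKU=E^TK$, identity (8) holds for every $\tau_0\neq0$. Also $G^\dagger=G$.

In case (a), the form is negative definite on $\{(H^{-1}B^Ty,y)\}$, where $S=I$. It is positive definite on $\mathbb R^n\times\{0\}$, where $S=I-L_s^{-1}H$ does not have the eigenvalue 1. For small $\tau_0$, the matrix $G$ has nearby invariant subspaces with disjoint spectra, and the form remains definite on each. Being self-adjoint, $G$ is diagonalizable on both, with real eigenvalues.

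In case (b), take $\tau_0<0$. Then $K(I-G)\succ0$ by (9) and $KU=U^TK$. Hence $G$ is diagonalizable with real eigenvalues. On the eigenspace for $\lambda$, the form $(1-\lambda)[\cdot,\cdot]$ is positive definite.

Finally, $G$ and $S$ have the same rank, and the zero eigenvalue of $S$, if present, is semisimple. For small $|\tau_0|$ the nonzero eigenvalues of $G$ are therefore close to those of $S$, and so are positive. $\square$

**Lemma 4.** *Let the columns of $Q$ be a basis of a $G$-invariant subspace $V$. Then $V\cap V^\perp=\{0\}$. If $p_Q$ is constant, then $V$ is invariant under $N$ and $S$.*

*Proof.* Let $P_+$ and $P_-$ be the sums of the eigenspaces of $G$ on which the form is positive and negative, respectively. They are orthogonal, and $\dim P_-=m$. Give $P_\pm$ the norm $|z|=(\pm[z,z])^{1/2}$.

We have $V=V_+\oplus V_-$ with $V_\pm\subset P_\pm$, so $V\cap V^\perp=\{0\}$. The projection $\Pi=Q(Q^TKQ)^{-1}Q^TK$ onto $V$ acts as an orthogonal projection in each of $P_\pm$.

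Write $z=Ey$ as $z_++z_-$. Since $[z,z]=0$, we have $|z_+|=|z_-|$. Thus $y\mapsto z_-$ is injective, and hence maps $\mathbb R^m$ onto $P_-$. If $p_Q$ is constant, Lemma 2(b) gives $[\Pi z,\Pi z]=0$, that is,

$$|\Pi z_+|=|\Pi z_-| .$$

If $z_-\in V_-$, this gives $|\Pi z_+|=|z_+|$, so $z\in V$. If $z_-$ is orthogonal to $V_-$, it gives $\Pi z=0$. Therefore

$$\mathbb R^m=Y_1\oplus Y_2,\qquad EY_1\subset V,\qquad EY_2\subset V^\perp .$$

For $y_i\in Y_i$, identity (8) and the invariance of $V$ yield

$$y_2^Ty_1=-\tau_0\,[Ey_2,(I-G)^{-1}Ey_1]=0 .$$

So $Y_1$ is the Euclidean orthogonal complement of $Y_2$. For $v\in V$, the vector $E^TKv$ is orthogonal to $Y_2$, and hence $Nv\in EY_1\subset V$. Invariance under $S=U(-\tau_0/2)\,G\,U(-\tau_0/2)$ follows. $\square$

Call a subspace with basis $Q$ *rigid* if $p_{hQ}$ is constant for every word $h$. A limit of rigid subspaces of one dimension is rigid. If $V$ is rigid and a word $h$ is injective on $V$, then $hV$ is rigid. Let $\mathcal R$ be the range of $S$.

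**Lemma 5.** *If $V\subset\mathcal R$ is nonzero and rigid, then $V=\mathbb R^d$.*

*Proof.* Let $r=\dim V$. We represent an $r$-dimensional subspace by the wedge product of a basis. Matrices act on these vectors through $\Lambda^r$, and we use $[\cdot,\cdot]$ for the induced form as well. Steps 1 and 2 apply to every $r$-dimensional rigid subspace $V$ of $\mathcal R$.

*Step 1: a limiting subspace.* The word $SU(\tau_0)$ is similar to $G$ and has range $\mathcal R$. On $\mathcal R$ it is diagonalizable with positive eigenvalues, and so is its exterior power. Hence $(SU(\tau_0))^tV$ converges, as $t\to\infty$, to a rigid subspace $V^\infty\subset\mathcal R$ that is invariant under $SU(\tau_0)$.

Lemma 4 applies to $U(\tau_0/2)V^\infty$. That subspace is therefore $N$-invariant, and so it equals $V^\infty$. Thus $V^\infty$ is invariant under $N$ and $S$, and the form is nondegenerate on it.

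*Step 2: we claim that*

$$NV\subset V+\ker S.\tag{10}$$

Let $\xi$ represent $V$. The vector $\xi(s)=SU(s)\xi$ is a polynomial in $s$, and $\xi(0)\neq0$. Suppose it is not constant. Its leading coefficient $\xi_*$ then represents the rigid subspace $V_*=\lim_{s\to\infty}SU(s)V\subset\mathcal R$.

Let $\eta$ represent $V_*^\infty$. By Step 1, $U(s)\eta=\eta$, the vector $S\eta$ is a multiple of $\eta$, and $[\eta,\eta]\ne0$. Since $S$ and $U(s)$ are self-adjoint, $[\eta,\xi(s)]$ is independent of $s$. Hence $[\eta,\xi_*]=0$, and then

$$[\eta,(SU(\tau_0))^t\xi_*]=0\qquad\text{for all }t.$$

Normalizing and letting $t\to\infty$ gives $[\eta,\eta]=0$, a contradiction. So $SU(s)V=SV$ for all $s$, which implies (10).

*Step 3: the limit contains all multiplier directions.* By Lemma 1(a), $V^\infty=X\times Y$. Let $f$ range over all products of sweeps, including the empty one. Each $f$ is a bijection of $\mathcal R$. This is clear if $R$ is nonsingular, and for symmetric $L$ it follows from $\ker F^2=\ker F$. So (10) applies to $fV^\infty$.

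Sweeps do not change $y$, and $\ker S\subset\mathbb R^n\times\{0\}$. Hence

$$NfV^\infty\subset\{0\}\times Y\subset V^\infty .$$

The sum of all the spaces $fV^\infty$ is therefore invariant under $N$, $F$ and $F^\dagger$. By Lemma 1(b) it is $\mathbb R^d$, and so $Y=\mathbb R^m$. It follows that $(V^\infty)^\perp\subset\ker N$.

*Step 4: conclusion.* Suppose that $R$ is singular. Then $F=F^\dagger$ by A3, and

$$\ker F=\mathcal R^\perp\subset(V^\infty)^\perp\subset\ker N.$$

This makes $\ker F$ a nontrivial invariant subspace, contrary to Lemma 1(b). So $R$ is nonsingular, and by (10) every $fV^\infty$ is $N$-invariant.

Lemma 1(a), applied to $(V^\infty)^\perp\subset\ker N$, shows that $(V^\infty)^\perp\subset\mathbb R^n\times\{0\}$. Thus $V^\infty$ contains

$$\mathcal M=\{(x,y):Hx=B^Ty\}.$$

Both sweeps fix $\mathcal M$ pointwise, so $\bigcap_f fV^\infty$ is nonzero. This intersection is $N$-invariant. It is contained in its images under $F$ and $F^\dagger$, and so equals them. By Lemma 1(b) it is $\mathbb R^d$, which gives $r=d$. $\square$

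**Lemma 6.**

(a) *If $R$ is singular, then some word equals zero.*

(b) *If $R$ is nonsingular, there are a constant $C$ and a family of words $w=h^\dagger U(\tau)h$, with uniformly bounded lengths and steps, having the following property. For every word $g$ and every $1\le r<d$, some member $w$ satisfies*

$$\|\Lambda^r(g^\dagger wg)\|\le C\,\|\Lambda^rg\|^2\,\frac{\sigma_{r+1}(g)}{\sigma_r(g)} .\tag{11}$$

*Proof.* (a) Let $g$ be a word of least rank $r$, and suppose that $r>0$. Replacing $g$ by $Sg$, we may assume that its range lies in $\mathcal R\ne\mathbb R^d$. Let $Q$ be a basis of that range. By Lemmas 5 and 2, $p_{hQ}(\tau)=0$ for some word $h$ and some real $\tau$. Then the word

$$g^\dagger h^\dagger U(\tau)hg=K^{-1}(hg)^TKU(\tau)(hg)$$

has rank less than $r$, a contradiction.

(b) Now $\mathcal R=\mathbb R^d$. By Lemma 5, every $Q$ with $r$ orthonormal columns has a word $h$ for which $p_{hQ}$ is not constant. By Lemma 2(a) and compactness, finitely many words $h$ and one bounded interval of values $\tau$ suffice to solve $p_{hQ}(\tau)=0$ for all such $Q$ and all $r<d$. This defines the family. The equation says that $\det(Q^TKwQ)=0$.

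Take a singular value decomposition $g=O_1\Sigma O_2^T$, and choose $w$ for the first $r$ columns of $O_1$. Then

$$g^\dagger wg=K^{-1}O_2\,\big(\Sigma\,O_1^TKwO_1\,\Sigma\big)\,O_2^T .$$

The leading $r\times r$ minor of the middle matrix vanishes. Every other $r\times r$ minor uses a row or a column with index greater than $r$. Its modulus is therefore at most a constant times $(\sigma_1\cdots\sigma_r)^2\sigma_{r+1}/\sigma_r$. This proves (11). $\square$

We now return to the whole problem.

*Proof of Theorem 1.* Put $d_j=n_j+m_j$, and let $g^{(j)}$ be the value of a word $g$ in part $j$. The two sweeps have the same determinant, and $\det U(\tau)=1$. Hence

$$|\det g^{(j)}|=\delta_j^{\,d_j|g|}.\tag{12}$$

It follows that $\|\Phi_k\|\ge\rho(\Phi_k)\ge\delta^k$, which is statement 1.

Every part inherits A1–A3. If $m_j=0$, then $L_j$ is symmetric and $H_j\succ0$. The two matrices are simultaneously diagonalizable, so $n_j=1$, and each sweep multiplies this part by $\pm\delta_j$.

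If $m_j\ge1$ and $R_j$ is singular, Lemma 6(a) gives a word that vanishes in part $j$. We begin the schedule with one sweep followed by all these words. This removes the singular parts and changes the bounds on the others only by a constant factor.

It remains to treat simultaneously the parts with $m_j\ge1$ and $\delta_j>0$, if there are any. Summing over them, define

$$\Psi(g)=\sum_j\sum_{r=1}^{d_j-1}\Big(\log\|\Lambda^rg^{(j)}\|-\frac r{d_j}\log|\det g^{(j)}|\Big).$$

Every term is nonnegative. By (12), the terms with $r=1$ give

$$\|g^{(j)}\|\le\delta_j^{|g|}e^{\Psi(g)}.\tag{13}$$

In terms of singular values,

$$\Psi(g)=\sum_j\sum_{r=1}^{d_j-1}\frac{r(d_j-r)}2\log\frac{\sigma_r(g^{(j)})}{\sigma_{r+1}(g^{(j)})}.$$

The weights sum to less than $d^3$, so one of these logarithms is at least $\Psi(g)/d^3$. Choose $w$ from Lemma 6(b) for that pair $(j,r)$. By (11), the corresponding term of $\Psi(g^\dagger wg)$ is at most twice its old value, minus that logarithm, plus a constant. By submultiplicativity, every other term is at most twice its old value plus a constant. Therefore

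$$\Psi(g^\dagger wg)\le(2-d^{-3})\Psi(g)+C_1,\tag{14}$$

with $C_1$ independent of $g$.

Start with $g_0=F^\dagger F$ and put $g_{i+1}=g_iw_ig_i$, where $w_i$ is chosen for $g_i$ as above. Each $g_i$ is self-adjoint, so (14) gives $\Psi(g_i)\le C_22^{\theta i}$. Also $|g_i|\ge2^i$. Since $g_{i+1}$ extends $g_i$, these words define one infinite schedule with bounded steps.

By the recursion, the first $k$ iterations of this schedule consist of words $g_i$ with distinct indices $i\le\log_2k$, together with $O(1+\log k)$ further letters. Applying (13) to each of these words bounds the norm in part $j$ by

$$\delta_j^k\exp\Big(C_3\sum_{0\le i\le\log_2k}2^{\theta i}\Big)\le\delta_j^k\exp(C_4k^\theta).$$

This proves (7). Given $q>\delta$, choose $T$ with $\|\Phi_T\|\le q^T$ and repeat the first $T$ iterations periodically. The remaining assertions follow directly from statements 1 and 2. $\square$

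*Proof of Theorem 2.* For almost every $B$, the matrix $B$ has full row rank and the triple is indecomposable, by Proposition 2. Also, for almost every $B$, the eigenvalues $\nu_i$ of $BH^{-1}B^T$ have pairwise distinct differences $\nu_i-\nu_j$, $i\ne j$. Fix such a $B$.

The self-adjoint word $G_1=U(\varepsilon/2)FU(\varepsilon/2)$ has eigenvalues

$$\mu_i+O(\varepsilon)\quad(1\le i\le n),\qquad 1-\varepsilon\nu_i+o(\varepsilon)\quad(1\le i\le m).$$

Fix a small $\varepsilon>0$. The eigenvalues are then real, can be ordered so that $|\lambda_1|>\dots>|\lambda_d|>0$, and have pairwise distinct ratios $\lambda_i/\lambda_j$, $i\neq j$. We work in an eigenbasis, which is orthogonal for $[\cdot,\cdot]$. Let $Q_r$ consist of its first $r$ vectors.

*Step 1: density.* We use standard facts about algebraic groups [19]. The Zariski closure of the words in $GL_d(\mathbb C)$ is a closed submonoid, and hence a group. Its Lie algebra contains $N$ and is invariant under conjugation by $G_1$. Since the ratios are distinct, it contains the matrix unit $e_{ij}$ whenever $i\ne j$ and $N_{ij}\ne0$.

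By Lemma 1(b), these pairs form a strongly connected directed graph. The corresponding units therefore generate $\mathfrak{sl}_d$. Thus the scalar multiples of words are Zariski dense in $GL_d(\mathbb C)$.

*Step 2: one simple root for each $r$.* Fix $1\le r<d$. Let $\mathcal P_r$ be the set of $h\in GL_d(\mathbb C)$ for which $p_{hQ_r}$ has a simple root that is not a root of any $p_{hQ_l}$ with $l\ne r$. This set is constructible, invariant under scaling, and open in the usual topology.

It is also nonempty. Choose $v=(x,y)$ with $Bx\ne0$ and $[v,v]=0$, and choose $v'$ with $[v,v']=1$. Take an orthogonal basis of $\{v,v'\}^\perp$, insert $v,v'$ in positions $r,r+1$, and let $h$ map the eigenbasis to the result. Then only $p_{hQ_r}$ vanishes at $0$, and its derivative there is a nonzero multiple of $\|Bx\|^2$.

So $\mathcal P_r$ contains a nonempty Zariski open set, and by Step 1 it contains a word $h_r$. The associated root $s_r^*$ is real by Lemma 2.

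*Step 3: the period.* Put $w_r(s)=h_r^\dagger U(s)h_r$. Its $l$-th leading principal minor, which we denote by $a_{lr}(s)$, is a nonzero multiple of $p_{h_rQ_l}(s)$. Consider

$$g_t(s)=w_{d-1}(s_{d-1})G_1^t\cdots w_1(s_1)G_1^t,\qquad s\in\mathbb R^{d-1}.$$

As $t\to\infty$, the matrix $(\lambda_1\cdots\lambda_l)^{-t}\Lambda^lG_1^t$ tends to the first coordinate projection. Hence, coefficient by coefficient,

$$\frac{\operatorname{tr}\Lambda^lg_t(s)}{(\lambda_1\cdots\lambda_l)^{t(d-1)}}\longrightarrow\prod_{r=1}^{d-1}a_{lr}(s_r),\qquad l=1,\dots,d-1 .$$

The limit map vanishes at $s^*$, and its Jacobian there is diagonal and nonsingular. So for large $t$ there is a real $s$ near $s^*$ at which all $d-1$ traces vanish.

The characteristic polynomial of $g=g_t(s)$ is then $\lambda^d+(-1)^d\det g$. Thus $g^{2d}=(\det g)^2I=\delta^{2d|g|}I$. A cyclic shift makes this word begin with a sweep and does not change its value. $\square$

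*Proof of Corollary 1.* Assumptions A1, A2(a) and A3 hold. Since $m_j\le n_j$,

$$\delta_j\le\rho(L^{-1}R)^{n_j/(n_j+m_j)}\le\rho(L^{-1}R)^{1/2}.$$

If $L$ is a multiple of $H$, then $L$, $H$ and $B^TB$ are simultaneously diagonalizable. Each part with $n_j=m_j=1$ gives equality. $\square$

*Proof of Corollary 2.* For statement 1, note that $\det(L^{-1}R)=(1-\omega)^n$, so $0<\omega<2$ is necessary.

In that range $\Delta=(2/\omega-1)D\succ0$. A congruence that block diagonalizes $L$ and $H$ therefore does the same to $D$. The matrices $D^{-1}L-I/\omega$ and $D^{-1}R-(1/\omega-1)I$ are nilpotent, and they remain so in each part. Hence $\det(L_j^{-1}R_j)=(1-\omega)^{n_j}$.

Theorem 1 now gives a convergent schedule for the parts with $m_j\ge1$. In the other parts $H_j\succ0$. There both sweeps are strict contractions in the $H_j$-norm, because

$$x^THx-(x^+)^THx^+=(x^+-x)^T\Delta(x^+-x)$$

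when $x^+=L^{-1}Rx$ or $x^+=L^{-T}R^Tx$.

For statement 2, apply Theorem 1 to the symmetric splitting (5). It satisfies A2(b), since $L_s\succ0$ and $R_s\succeq0$. We must show that $R_s$ is singular in every part.

Suppose it is nonsingular in some part. That part contains an eigenvector $v$ of $L_s^{-1}R_s$ with a nonzero eigenvalue, while $\ker R_s$ lies in the sum of the other parts. Consequently,

$$(Bu)^T(Bv)=0\quad\text{for every }u\text{ supported in the first block of variables}.\tag{15}$$

If the nonzero eigenvalues are simple, there are finitely many such $v$ up to scaling, and (15) fails for almost every $B$.

It remains to show that the nonzero eigenvalues are simple for almost every $H$. Let $r$ be the largest rank of a strictly upper block triangular matrix. Choose such a matrix $Z$ with exactly $r$ nonzero entries, of distinct moduli and in distinct rows and columns. For $H=I+\varepsilon(Z+Z^T)$,

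$$L_s^{-1}R_s=\varepsilon^2Z^TZ+O(\varepsilon^3),$$

which has $r$ distinct nonzero eigenvalues for small $\varepsilon>0$. For general $H$, the characteristic polynomial of $L_s^{-1}R_s$ is $\lambda^{n-r}$ times a polynomial of degree $r$. The discriminant of that polynomial is rational in $H$ and, by this example, not identically zero. $\square$

In Example 2, the vectors $Bu$ in (15) fill $\mathbb R^2$. The eigenvectors are $v=(-2Jw,w)$, and $Bv=(I-2J)w\neq0$. So (15) fails, and ADM can be made to terminate finitely, as claimed.

## 5 Remarks

**An explicit case.** For $m=1$ the schedule of Theorem 2 has a simple form. Let $v_i$ be $H$-orthonormal eigenvectors of $L^{-1}R$, ordered by decreasing $|\mu_i|$, and suppose that every $Bv_i\ne0$. Step 3 of the proof then works with $\varepsilon=0$ and $h_r=I$. Each period has $n$ nonzero steps, separated by $t$ sweeps. As $t\to\infty$, they tend to

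$$-\Big(\sum_{l\le i}(Bv_l)^2\Big)^{-1}\quad\text{if }|\mu_i|>1,\qquad\Big(\sum_{l\ge i}(Bv_l)^2\Big)^{-1}\quad\text{if }|\mu_i|<1 .$$

There is one negative step for each divergent mode of the splitting.

**Earlier work.** The lower bound in Theorem 1 is Kahan's determinant argument for SOR [9]. The new assertion is that scalar multiplier steps attain it.

Choosing these steps is a discrete, structured version of Brockett's stabilization problem [10]. For systems with one input and one output, Leonov [11] gave a determinant criterion for periodic stabilization, and Aeyels and Willems [12] studied periodic pole assignment. The convergence criterion for $m=1$ is essentially Leonov's. For $m>1$, a single scalar must serve all the constraints, and Example 2 shows that a determinant condition alone is then insufficient. The symmetry used in Lemmas 2–5 removes this obstruction.

The optimal factor is a lower spectral radius, which cannot be approximated algorithmically for general finite sets of matrices [13]. Reducing growth by cancelling singular directions is an idea of Mañé, developed by Bochi and Viana [14] and applied to the lower spectral radius by Bochi and Morris [15]. Those arguments perturb the matrices, whereas here the cancellation must occur within the given family.

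Step 1 in the proof of Theorem 2 uses a standard device of geometric control [16]. The recursion $g_{i+1}=g_iw_ig_i$ resembles the silver step size schedule [17]. Negative steps were used to make gradient descent–ascent converge in [18], where the primal step varies as well.

**Limitations.** The theorems determine what multiplier steps can achieve, but they do not provide a practical solver. The schedules depend on the data, and we have no useful bounds on their periods or on their sensitivity to rounding. Theorem 1 does not cover singular $\Delta$. We also do not determine the optimal factor for a nonsymmetric splitting that is swept in one direction only.
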